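# MATROID REINFORCEMENT WITH A BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona and Kerivin showed how to buy, at minimum cost, copies of the elements of a matroid so that they contain $k$ disjoint bases. Suppose instead that a budget is given and that the strength of the purchase, a rational number, is to be maximized. Their algorithm then loses less than one unit and less than a factor 2. For linearly represented matroids we reduce these losses to $1/2$ and $3/2$, the first in time that also depends polynomially on the optimal strength. Our main result is that neither constant can be lowered. Doing so is NP-hard for graphs, and takes exponentially many queries for matroids given by an oracle. This holds with costs in $\{0,1\}$ and unit capacities, even if the budget may be slightly exceeded. It follows that, for a fixed real $k>1$, minimum cost integer reinforcement of a graph is polynomial when $2k$ is an integer, and otherwise has no approximation scheme unless P = NP.

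## 1. Introduction

The number of edge-disjoint spanning trees of a graph is governed by its vertex partitions, see [Tutte, 1961] and [Nash-Williams, 1961]. The same holds for a matroid $M=(E,r)$ of positive rank, with subsets in place of partitions. For a vector $x\ge 0$ define the *strength*

$$\sigma(x)=\min\Big\{\frac{x(S)}{r(E)-r(\bar S)} \;:\; S\subseteq E,\ r(\bar S)<r(E)\Big\},$$

where $\bar S=E\setminus S$ and $x(S)=\sum_{e\in S}x(e)$. By [Edmonds, 1965], a collection of $x(e)$ parallel copies of each element $e$ contains $\lfloor\sigma(x)\rfloor$ disjoint bases and no more. The fractional part also has a meaning: $\sigma(x)$ is the least number of copies that an attacker must destroy per unit of rank lost [Cunningham, 1985].

Given costs $d\ge0$ and integer capacities $u$, the reinforcement problem is

$$\text{minimize } dx \tag{1}$$

subject to

$$x(S)\ge k\big(r(E)-r(\bar S)\big)\quad\text{for all } S\subseteq E, \tag{2}$$

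$$0\le x\le u. \tag{3}$$

For integer $k$ it was proved in [Barahona and Kerivin, 2002] that this system is totally dual integral, and an integer optimum was obtained from at most $|E|$ problems of the form

$$\text{minimize } w(A)+r(\bar A),\quad A\subseteq E. \tag{4}$$

Faster algorithms appear in [Barahona, 2006] for graphs and in [Quanrud, 2023] for matroids. They also take $k$ to be an integer.

Here we ask how far one can go between two integers when only whole copies can be bought. For a budget $b\ge 0$ let

$$\sigma^*(b)=\max\{\sigma(x) : x \text{ integer},\ 0\le x\le u,\ dx\le b\}.$$

This number is either zero or at least one. Binary search with the algorithm of Barahona and Kerivin attains $\lfloor\sigma^*(b)\rfloor$, so it loses less than one unit and less than a factor 2.

Matroid parity gives one more half step, to $\lfloor 2\sigma^*(b)\rfloor/2$. This works for linearly represented matroids with any costs. It works for arbitrary matroids with costs in $\{0,1\}$ if the budget may be exceeded by any fixed positive fraction. The running time is polynomial in the input size and $\sigma^*(b)$, and the factor $3/2$ alone is obtained in polynomial time. These reductions are of a standard kind.

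Our contribution is the matching lower bound. Fix integers $p,q$ and a real number $k$ with

$$1\le q\le p,\qquad p<qk<p+\tfrac12 . \tag{5}$$

We show that for some $\eta>0$ it is hard to distinguish between the cases

$$\sigma^*(b)\ge k \qquad\text{and}\qquad \sigma^*\big((1+\eta)b\big)\le p/q, \tag{6}$$

even when $u=1$ and the costs are in $\{0,1\}$. For graphs the distinction is NP-hard. For general matroids it needs $2^{\Omega(|E|)}$ queries, even if a single query may solve (4).

With $q=1$ the gap in (6) fills almost all of the interval from $p$ to $p+1/2$. Thus, unless P = NP, the constants $1/2$ and $3/2$ are optimal for graphs and for linear matroids. They are unconditionally optimal in the oracle model with costs in $\{0,1\}$ and an arbitrarily small excess over the budget. Other values of $q$ show that the integer version of (1)–(3) is hard for every $k>1$ such that $2k$ is not an integer. For oracle matroids with arbitrary costs, or with no excess allowed, our results only place the best factor between $3/2$ and 2.

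The closest earlier hardness results that we know concern making a tree 2-edge-connected, which is the same as raising its strength above one. This is NP-hard [Frederickson and JáJá, 1981] and APX-hard [Kortsarz et al., 2004]. For (6) we need in addition that the good solutions have strength almost $3/2$. A similar jump just past a tractable case is known for satisfiability [Austrin et al., 2017]. Exponential oracle bounds for exact matroid parity are due to [Lovász, 1981] and [Jensen and Korte, 1982], and we use their idea of hiding one exceptional set. Oracle bounds for approximating the intersection of many matroids appear in [arXiv:2612.07662].

We identify a base with its incidence vector. Every base has at least $r(E)-r(\bar S)$ elements in $S$. Hence $\sigma(x)\ge k$ whenever $x/k$ dominates a convex combination of bases, and this is how we certify strength. Graphs may have parallel edges.

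Section 2 describes a construction common to both lower bounds. Section 3 treats graphs and Section 4 general matroids. The algorithms are in Section 5.

## 2. A key construction

In Sections 2–4 the numbers $p,q,k$ are fixed and satisfy (5). Put $\beta=qk-p$, so that $0<\beta<1/2$, and fix an integer $a$ with

$$2a(1-2\beta)\ge k. \tag{7}$$

A piece of rank $q$ that has $p$ elements of cost zero is short of strength $k$ by the amount $\beta$. One purchased element can repair two such pieces and still have $1-2\beta$ to spare. The spare amount may be tiny. We therefore force many elements to be bought together, so that their spare amounts add up to something useful. This is done with even cycles, as in the truth-setting components of [Garey and Johnson, 1979].

Take Boolean variables $\xi_1,\dots,\xi_m$ and a list of *targets*, each of them a set of literals. Assume that every variable occurs in some target. For each target $C$ and each literal in $C$, create $a$ *blocks*. A block is a path $v_1v_2v_3v_4$. Join all the blocks of the variable $\xi_i$ into a cycle, by an edge from the vertex $v_4$ of each block to the vertex $v_1$ of the next.

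The vertices of these cycles are called *posts* and their edges are called *links*. In the cycle of $\xi_i$, label the links $v_1v_2$ and $v_3v_4$ by $\xi_i$, and the others by $\neg\xi_i$. The labels alternate.

The *pair* of a block is $\{v_2,v_3\}$ if the block was created for a positive literal, and $\{v_3,v_4\}$ otherwise. The two links that leave the pair are labelled by that literal. We say that they *serve* the target of the block. No vertex $v_1$ is in a pair, so a serving link has exactly one end in a pair and serves only one target. Each target is served by $2a$ links for each of its literals.

The budget $b$ is half the number of links. Under any truth assignment there are exactly $b$ links with true labels, and they cover each post once. The converse holds approximately.

**Lemma 1.** *Let $X$ be a set of at most $b+t$ links that covers every post. There are a truth assignment $z$ and a set $I$ of at most $t$ variables such that the label of each link in $X$ is true under $z$ or belongs to a variable in $I$.*

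*Proof.* The set $X$ contains at least half of the links of each cycle. Let $I$ consist of the variables whose cycles have more than half, so $|I|\le t$. On any other cycle $X$ is a perfect matching, and all its links have the same label. Choose $z$ to make these labels true. □

## 3. Graphs

First we need a graph that behaves like a single edge of capacity $k-\beta$. When $q=1$ it consists of $p$ parallel edges.

**Lemma 2.** *There are a graph $H$ with $q+1$ vertices, $p$ edges and two terminals, and a random spanning forest $F$ of $H$, with the following properties.*

- *Each edge is in $F$ with probability $1/k$.*
- *With probability $\beta/k$ the forest has two components, one containing each terminal. Otherwise it is a tree.*

*Proof.* Take a path $w_1\dots w_q$ and one more vertex $y$. Join $y$ to $w_1$ by $\lfloor k\rfloor$ edges. For $i\ge2$ join $y$ to $w_i$ by $\lfloor ik\rfloor-\lfloor(i-1)k\rfloor-1$ edges, a nonnegative number because $k>1$. There are $\lfloor qk\rfloor=p$ edges in all. The terminals are $y$ and $w_q$.

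Give each edge weight one, and add an auxiliary edge $yw_q$ of weight $\beta$. The total weight is $qk$. Charge the weight of every edge $yw_i$ to $w_i$. For the edge $w_iw_{i+1}$, charge $ik-\lfloor ik\rfloor$ to $w_i$ and the rest to $w_{i+1}$. Every $w_i$ is charged exactly $k$.

Therefore a vertex set $W$ containing $y$ induces weight at most $k(|W|-1)$. A nonempty set $W$ not containing $y$ induces weight at most $|W|-1$. These inequalities, together with the total weight, say that the weights divided by $k$ lie in the spanning tree polytope [Edmonds, 1971]. Take a random spanning tree with these marginals, and delete the auxiliary edge if it is present. □

We reduce from the following problem [Feige, 1998]. The input is a formula on $m$ variables in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates more than $\gamma m$ clauses.

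Apply Section 2 with the clauses as targets, so that $b=10am$. Build a tree $T$ as follows. It has a root, and one *hub* adjacent to the root for each clause. Every post is a leaf. A post in the pair of a block of the clause $C$ is attached to the hub of $C$, and all other posts are attached to the root.

Each edge of $T$ defines a cut. The links across the cut of a post are the two links at that post. The links across the cut of a hub are those that serve its clause.

Let $G$ consist of the links and of $T$, with each edge of $T$ replaced by its own copy of $H$, attached at the terminals. Links have cost one, the other edges have cost zero, and all capacities are one.

**Theorem 3.** *For fixed $p,q,k$ satisfying (5) there is $\eta>0$ such that distinguishing the two cases in (6) is NP-hard for graphic matroids with unit capacities and costs in $\{0,1\}$.*

*Proof.* Suppose that the formula has a satisfying assignment. Let $x$ select the edges of cost zero and the links with true labels. Its cost is $b$. We construct a random spanning tree of $G$ that uses only selected edges, each with probability at most $1/k$.

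For each clause choose $2a$ selected links that serve it. Divide $[0,\beta)$ into $2a$ equal intervals and give one to each of these links. By (7) these intervals have length at most $1-2\beta$. So for every selected link $e=vv'$ we can choose disjoint sets $J_v,J_{v'}\subseteq[0,1)$, each of measure $\beta$, that avoid the interval of $e$ if it has one. This defines $J_v$ once for every post $v$.

Draw $\theta$ uniformly from $[0,k)$ and modify $T$ by two rules.

- If $\theta\in J_v$, replace the edge of $T$ at the post $v$ by the selected link at $v$.
- If $\theta$ is in the interval of a link serving $C$, replace the edge between the root and the hub of $C$ by that link.

Each link takes part in at most one replacement. Under the second rule both ends of the link keep their edges of $T$, so the hub stays connected to the root. Under the first rule the other end of the link keeps its edge of $T$, so $v$ stays connected as well. The result is a spanning tree $T_\theta$ on the vertices of $T$. It contains a given link with probability at most $1/k$, and it misses a given edge of $T$ with probability $\beta/k$.

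Now consider the copy of $H$ on an edge of $T$. If the edge is in $T_\theta$, take the forest $F$ conditioned on being a tree. Otherwise take $F$ conditioned on having two components. Together with the links of $T_\theta$ these forests form a spanning tree of $G$. In each copy the unconditional distribution is that of $F$. Hence $\sigma(x)\ge k$.

Conversely, put $\eta=\gamma/(50a)$, and let $x$ be an integer vector satisfying (3) with

$$dx\le(1+\eta)b=b+\gamma m/5,\qquad \sigma(x)>p/q.$$

Suppose that no selected link crosses the cut of some edge of $T$. The two sides of this cut and the $q-1$ inner vertices of its copy of $H$ give a partition of $G$ into $q+1$ parts. At most $p$ selected edges join different parts, so $\sigma(x)\le p/q$, a contradiction.

Thus the selected links cover every post and serve every clause. Lemma 1 gives an assignment $z$ and a set $I$ of at most $\gamma m/5$ variables. Every clause without a variable of $I$ is satisfied by $z$. So $z$ violates at most $\gamma m$ clauses. □

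## 4. General matroids

In this section no complexity assumption is needed. The clauses will force the assignment to be close to a word of a code, and a matroid on the literals will reject every codeword except possibly a hidden one.

We use expander codes [Sipser and Spielman, 1996], in the following form. There are constants $D$ and $0<\alpha<1$ such that for infinitely many $m$ there is a system of at most $m/2$ homogeneous linear equations over $GF(2)$, in $m$ variables, with two properties.

- Each equation has at most $D$ variables, and each variable is in at most $D$ equations.
- Each vector of Hamming weight $s\le\alpha m$ violates at least $s$ equations.

The solutions are the *codewords*. There are at least $2^{m/2}$ of them, and their pairwise distances exceed $\alpha m$. Take $m$ large and put

$$\Delta=\lfloor\alpha m/2\rfloor,\qquad t=\Big\lfloor\frac{\Delta-1}{2D+1}\Big\rfloor .$$

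Call a vector *nearly valid* if it violates at most $Dt$ equations. Extend the set of codewords to a maximal set $\mathcal W$ of nearly valid vectors whose pairwise distances exceed $\alpha m$.

Every nearly valid $z$ is within distance $\alpha m$ of some $c\in\mathcal W$. The vector $z+c$ violates at most $2Dt$ equations, so in fact

$$\operatorname{dist}(z,c)\le 2Dt. \tag{8}$$

This clustering of approximate codewords is a known property of expander codes, see for instance [Anshu et al., 2023].

View vectors as truth assignments, and let $L_c$ be the set of the $m$ literals that are true under $c$. For $\mathcal V\subseteq\mathcal W$ and a set $S$ of literals define

$$\rho_{\mathcal V}(S)=\min\Big\{|S|,\ m,\ \min_{c\in\mathcal V}\big(|S\setminus L_c|+m-\Delta\big)\Big\}. \tag{9}$$

This defines an elementary split matroid in the sense of [Bérczi et al., 2023]. The idea of lowering the ranks of many distant sets independently is also used in [Balcan and Harvey, 2018]. We include the verification.

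**Lemma 4.** *The function $\rho_{\mathcal V}$ is the rank function of a matroid of rank $m$ on the $2m$ literals. If $z\in\mathcal W\setminus\mathcal V$, then $L_z$ is a base.*

*Proof.* Each term in (9) is modular, and grows by zero or one when a literal is added. Also $\rho_{\mathcal V}(\emptyset)=0$. To prove submodularity, take sets $S,S'$ and a minimizing term for each.

If the two terms are the same, use that term for both $S\cap S'$ and $S\cup S'$. If one of them is the cardinality, use it for the intersection and the other term for the union. If one of them is $m$, use it for the union and the other term for the intersection.

In the remaining case the terms belong to distinct $c,c'$. Since $|L_c\cap L_{c'}|\le m-2\Delta$,

$$|S\cap S'|+m\le\big(|S\setminus L_c|+m-\Delta\big)+\big(|S'\setminus L_{c'}|+m-\Delta\big).$$

This proves submodularity. The set of all literals has rank $m$. If $z\in\mathcal W\setminus\mathcal V$, then $|L_z\setminus L_c|\ge\Delta$ for every $c\in\mathcal V$, so $L_z$ also has rank $m$. □

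Write each equation as at most $2^D$ clauses on its own variables. Apply Section 2 to these clauses together with $2m$ further targets, one for each single literal.

Let $U$ consist of the literals and of $q$ *points* for each post and each clause. On $U$ take the direct sum of the matroid (9) and the free matroid on the points, and call its rank function $\rho$. Write $R=\rho(U)$.

The ground set $E$ has two kinds of elements, all of capacity one, each with a set of neighbors in $U$.

- For each post and each clause there are $p$ elements of cost zero. Their neighbors are its $q$ points.
- Each link is an element of cost one. Its neighbors are the points of its two ends. If it serves a clause, the points of that clause are also neighbors. If it serves the target of a single literal, that literal is also a neighbor.

A subset of $E$ is independent if it can be matched onto an independent subset of $U$. By the theorem of [Rado, 1942] this gives a matroid, with rank function

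$$r(X)=\min_{Y\subseteq X}\big(|X\setminus Y|+\rho(\Gamma(Y))\big), \tag{10}$$

where $\Gamma(Y)$ is the set of neighbors of $Y$. Since $p\ge q$ and each literal is served by links of its own, $r(E)=R$.

Denote this matroid by $M_0$ when $\mathcal V=\mathcal W$, and by $M(z)$ when $\mathcal V=\mathcal W\setminus\{z\}$ for a codeword $z$. All these instances have the same ground set, costs and budget. Both $|E|$ and $b$ are $O(m)$, so there is a constant $\eta>0$ with $\eta b\le t$ for all large $m$.

A *query* either asks for the rank of a set, or gives a vector $w$ and asks for the value and the lexicographically first minimizer of (4).

**Theorem 5.** *For fixed $p,q,k$ satisfying (5) there is $\eta>0$ with the following property. Any randomized algorithm that distinguishes the two cases in (6) with probability at least $2/3$ makes $2^{\Omega(|E|)}$ queries in the worst case, for infinitely many sizes $|E|$. This holds with unit capacities and costs in $\{0,1\}$.*

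*Proof.* Consider $M(z)$. Let $x$ select the elements of cost zero and the links whose labels are true under $z$. Its cost is $b$. We let each selected element distribute at most one unit among its neighbors.

An element of cost zero gives its unit to its post or clause. A selected link gives $\beta$ to each of its ends, and has $1-2\beta$ left for the target it serves. Every clause and every literal in $L_z$ is served by at least $2a$ selected links. By (7) we can deliver exactly $\beta$ more to each clause, and exactly $k$ to each literal in $L_z$. Each post and each clause then has $p+\beta=qk$, which we spread evenly over its points.

After division by $k$ this is a fractional matching that covers exactly the points and $L_z$. These form a base of $U$ by Lemma 4. By the integrality of the bipartite matching polytope, $x/k$ dominates a convex combination of bases of $M(z)$. So $\sigma^*(b)\ge k$.

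Now consider $M_0$, and suppose that an integer vector $x$ satisfying (3) has $dx\le b+t$ and $\sigma(x)>p/q$. Take a post or a clause, and let $S$ be the set of elements adjacent to its points. Then $r(\bar S)\le R-q$, so $x(S)>p$ and $S$ contains a selected link. Thus the selected links cover every post and serve every clause.

Let $z$ and $I$ be given by Lemma 1. The assignment $z$ satisfies every equation that has no variable in $I$, so it is nearly valid. Choose $c\in\mathcal W$ as in (8). Among the literals adjacent to selected elements, at most $t$ are outside $L_z$. Hence at most $2Dt+t<\Delta$ are outside $L_c$. By (9) these literals have rank less than $m$. The selected elements therefore have rank less than $R$, and $\sigma(x)=0$. This contradiction shows that $\sigma^*((1+\eta)b)\le p/q$ for $M_0$.

It remains to count queries. For $X\subseteq E$, fix a minimizer in (10) for $M_0$ and a minimizing term in the corresponding instance of (9). This term involves at most one member of $\mathcal W$. Removing any other member leaves $r(X)$ unchanged, and no removal decreases any rank. So a rank query has the same answer for $M_0$ and $M(z)$, for all codewords $z$ but at most one. The same holds for a query (4): apply the argument to $X=\bar A$, where $A$ is the minimizer returned for $M_0$.

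Fix the random bits of an algorithm that makes at most $Q$ queries, and choose the codeword $z$ uniformly. The runs on $M_0$ and $M(z)$ differ with probability at most $Q/2^{m/2}$. The acceptance probabilities must differ by at least $1/3$, so $Q\ge 2^{m/2}/3$. □

Call a task *hard* if it is NP-hard for graphs and needs $2^{\Omega(|E|)}$ queries for general matroids, in both cases with unit capacities and costs in $\{0,1\}$.

**Corollary 6.** *Let $0<\varepsilon<1/2$. Each of the following tasks is hard for some $\eta>0$. In each of them $x$ must be an integer vector satisfying (3).*

- *(a) Find $x$ with $dx\le(1+\eta)b$ and $\sigma(x)\ge\sigma^*(b)/(3/2-\varepsilon)$.*
- *(b) Find $x$ with $dx\le(1+\eta)b$ and $\sigma(x)\ge\sigma^*(b)-1/2+\varepsilon$. This remains hard if it is required only when $\sigma^*(b)$ exceeds a given constant.*
- *(c) For a fixed real $k>1$ such that $2k$ is not an integer, solve the integer version of (1)–(3) within a factor $1+\eta$.*

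*Proof.* For (a) and (b) take $q=1$ and $k=p+(1-\varepsilon)/2$, with $p=1$ in (a) and $p$ arbitrary in (b).

For (c) choose $q$ so that the fractional part of $qk$ lies strictly between $0$ and $1/2$, and put $p=\lfloor qk\rfloor$. If $k$ is rational with denominator $s\ge3$, the fractional part $1/s$ is attained. If $k$ is irrational, the fractional parts of its multiples are dense.

In the first case of (6), each task returns a vector with $dx\le(1+\eta)b$ and $\sigma(x)>p/q$. In the second case no such vector exists. For integer $x$, the inequality $\sigma(x)>p/q$ is equivalent to $\sigma(x)\ge p/q+1/(q\,r(E))$. This is checked by solving one problem (4), which takes polynomial time [Cunningham, 1984]. Now apply Theorems 3 and 5. □

## 5. Half-integer reinforcement

Let $k=h/2$, where $h$ is a positive odd integer. By Edmonds' theorem, an integer vector $x$ satisfies (2) if and only if $2x$ dominates a sum $y$ of $h$ bases. So the integer version of (1)–(3) is

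$$\text{minimize } \sum_e d(e)\lceil y(e)/2\rceil \quad\text{over sums } y\le 2u \text{ of } h \text{ bases.} \tag{11}$$

Since $y\le h$, we may assume that $2u\le h+1$.

In the *matroid parity* problem the ground set of a matroid is divided into pairs, called *lines*. A *matching* is a set of lines whose union is independent. It is a *parity base* if the union is a base. We use two results.

- For a matroid given by a matrix over the rationals or a fixed finite field, with arbitrary weights on the lines, one can find a minimum weight parity base, or decide that there is none, in polynomial time [Iwata and Kobayashi, 2019].
- For any matroid given by an oracle and any fixed $\eta>0$, one can find in polynomial time a matching with at least $1-\eta$ times the maximum number of lines [Lee et al., 2013].

**Lemma 7.** *If $M$ is given by a matrix over the rationals or a fixed finite field, then (11) can be solved in time polynomial in the input size and $h$.*

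*Proof.* Take the direct sum of $h$ copies of $M$, writing $e_i$ for the element $e$ in copy $i$, and of a free matroid. For each $e\in E$ the free matroid has

- elements $t(e,1),\dots,t(e,h+1)$,
- a set $A_e$ of $h+1-2u(e)$ elements,
- one element $s(e)$.

If $|E|-h\,r(E)$ is odd, it has one more element $s_0$.

Create the lines $\{e_i,t(e,i)\}$ for $i\le h$. Create a line from each $t(e,i)$ to each element of $A_e\cup\{s(e)\}$, and a line between any two of the elements $s(e)$, $s_0$. All of these have weight zero. Finally create the lines $\{t(e,i),t(e,i')\}$ for $i\ne i'$, of weight $-d(e)$. Parallel copies are used to make the lines disjoint.

A parity base picks a base in each copy of $M$, and covers each element of the free matroid once. Let $y$ be the sum of the $h$ bases. Among the elements $t(e,\cdot)$, exactly $y(e)$ are paired with copies of $e$, and $h+1-2u(e)$ with $A_e$. The other $2u(e)-y(e)\ge0$ are paired with each other, except for at most one that is paired with $s(e)$. So $u(e)-\lceil y(e)/2\rceil$ lines join two elements $t(e,\cdot)$. The total weight is the objective in (11) minus the constant $du$.

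Conversely, every $y$ feasible for (11) extends to a parity base in this way. The elements $s(e)$ left over are those with $y(e)$ even. Their number is congruent to $|E|-h\,r(E)$ modulo two, so they can be paired off, with $s_0$ if it exists. □

**Lemma 8.** *Let $M$ be given by an oracle, let the costs be in $\{0,1\}$, and fix $\eta>0$. Then (11) can be solved within a factor $1+\eta$ in time polynomial in $|E|$ and $h$.*

*Proof.* Replace each element $e$ by $u(e)$ lines, each consisting of two parallel copies of $e$. Form the union of $h$ copies of the resulting matroid, and contract the lines of cost zero. Independence can be tested with the matroid partition algorithm.

Let $g(X)$ be the rank of a set $X$ of remaining lines. Let $K$ be $h\,r(E)$ minus the rank of the contracted set. We need a smallest $X$ with $g(X)=K$. If the set of all lines does not attain $K$, the problem is infeasible.

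Otherwise we use the Gallai type argument of [Lovász, 1980]. Let $\nu$ be the size of a maximum matching. Add the lines of a feasible $X$ one at a time. Those that raise $g$ by two form a matching, so $|X|\ge K-\nu$.

On the other hand, a matching of size $\mu$ extends greedily to a feasible set of size at most $K-\mu$. If $\mu\ge(1-\eta)\nu$, this size is at most $K-\nu+\eta\nu$. Since $2\nu\le K$, it is at most $(1+\eta)(K-\nu)$. □

These lemmas give the following procedure for the budget problem. Put $\eta=0$ in the setting of Lemma 7.

**Algorithm B**

- **Step 0.** Use binary search and the algorithm of Barahona and Kerivin to find the largest integer $j$ for which (1)–(3), with $k=j$, has a solution of cost at most $b$. Let $x$ be an integer optimal solution.
- **Step 1.** Apply Lemma 7 or Lemma 8 with $h=2j+1$.
- **Step 2.** If this gives a solution of cost at most $(1+\eta)b$, return it. Otherwise return $x$.

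Step 0 gives $j=\lfloor\sigma^*(b)\rfloor$. If $\sigma^*(b)\ge j+1/2$, the test in Step 2 succeeds. So the output has strength at least $\lfloor2\sigma^*(b)\rfloor/2$, and the running time is polynomial in the input size and $j$.

If only the factor $3/2$ is wanted, Step 1 is needed only for $j=1$. Indeed, $j=0$ means that $\sigma^*(b)=0$, and for $j\ge2$ we have $\sigma^*(b)<j+1\le 3j/2$. The running time is then polynomial in the input size alone. By Corollary 6, neither the loss $1/2$ nor the factor $3/2$ can be replaced by a smaller constant, unless P = NP.
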